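# The Loss from Value Functions That Are Wrong in Almost Half of the States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy policy loses at most $2\gamma\epsilon/(1-\gamma)$ if its value function is within $\epsilon$ of the optimal one in every state. Heger (1996) proved this for both expectation-based and minimax-based tasks. We remove the requirement of accuracy in every state. First, with lookahead depth $2k+1$, the largest error can be replaced by the largest *median* error along a path of $2k+1$ states, and no smaller depth suffices. Second, if the errors are independent, each value need only be $\epsilon$-accurate with some fixed probability above $1/2$. The remaining values may be arbitrary. A stationary policy then attains any fixed fraction of the classical bound with high probability. Apart from a logarithmic factor for the range of the values, the depth is polylogarithmic in the number $n$ of states for expectation-based tasks and $n^{o(1)}$ for minimax-based tasks, whatever the branching. The threshold $1/2$ is optimal. We also show that values are provably harder to repair under the minimax criterion.

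**Keywords:** Reinforcement Learning, Dynamic Programming, Performance Bounds, Minimax Criterion, Lookahead, Outliers

## 1. Introduction

A reinforcement learning agent commonly stores an estimate $V$ of the optimal value function $V^*$ and chooses the action that looks best according to $V$. The standard guarantee for this behavior depends on the largest error of $V$, so one bad value can make it useless. We ask how many bad values an agent can tolerate if it may inspect the surroundings of its current state.

We consider a Markov decision process with a set $S$ of $n\ge2$ states, finite action sets $A(i)$, transition probabilities $P_S(i,a,j)$, bounded nonnegative costs, and a discount factor $0<\gamma<1$. In an *expectation-based* task, the value $V^\pi(i)$ of a policy $\pi$ is its expected discounted cost from $i$. In a *minimax-based* task, it is its worst-case discounted cost. The *loss* of $\pi$ is $\|V^\pi-V^*\|$, in the maximum norm. Two examples illustrate the problem.

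In the *corridor task*, a start state has two actions, each leading into a one-way corridor of $R+1$ states. The last state of each corridor is absorbing. One corridor is bad: its last state costs $1-\gamma$ per step. All other transitions are free. Thus the $t$-th state of the bad corridor has value $\gamma^{R+1-t}$, all other states have value zero, and the wrong choice loses $\gamma^{R+1}$.

Suppose that each corridor state independently reports, with probability $0.4$, the value it would have if the corridors were exchanged. Ordinary lookahead of any depth up to $R$ reads one value per corridor and errs with probability at least $0.16$. A majority vote along the corridors errs with probability exponentially small in $R$.

Now consider a binary decision tree with the same error rate. A state has at least one wrong successor with probability $0.64$. A deep tree therefore contains paths on which most values are wrong. An agent that votes along each path and selects the best-looking one can be drawn to exactly these paths. Our main result shows that branching nevertheless does not lower the tolerable error rate.

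Section 2 gives basic definitions, and Sections 3 and 4 describe the two kinds of task. Section 5 discusses earlier work and states our results, which are proved in the appendices.

## 2. Basic Definitions and Theorems

Let $N(i,a)=\{j:P_S(i,a,j)>0\}$ and $N(i)=\bigcup_aN(i,a)$. A *path* is a sequence of **distinct** states $i_0,i_1,\dots$ with $i_{t+1}\in N(i_t)$. Let $S_t(s)$ be the set of states reachable from $s$ in at most $t$ steps, with $S_{-1}(s)=\emptyset$. We call $S_t(s)\setminus S_{t-1}(s)$ *layer* $t$ around $s$.

A *rule* computes an action, or a number, for each state. It has *depth* $R$ if its output at $s$ is determined by

- the values of $V$ on $S_R(s)$,
- the costs and transitions of the states in $S_{R-1}(s)$, and
- numerical parameters such as $\gamma$ and $n$.

The greedy rule has depth one. All our rules are deterministic, and the policies they produce are stationary.

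We use two standard probability inequalities (Hoeffding, 1963; Durrett, 2019).

**THEOREM 1** *If $Z$ is a sum of $m$ independent $\{0,1\}$-valued variables and $\tau>0$, then $\Pr(Z\ge EZ+\tau m)\le e^{-2\tau^2m}$.*

**THEOREM 2** *If $(Z_t)$ is a nonnegative supermartingale and $\lambda>0$, then $\Pr(\sup_tZ_t>\lambda)\le EZ_0/\lambda$.*

## 3. Expectation-Based Markov Decision Tasks

Let $\bar c(i,a)$ be the expected immediate cost. For a value function $f$, put

$$H_f(i,a)=\bar c(i,a)+\gamma\sum_jP_S(i,a,j)f(j).$$

The dynamic programming operators are

$$Tf(i)=\min_{a\in A(i)}H_f(i,a),\qquad T^\pi f(i)=H_f(i,\pi(i)).\tag{1}$$

They are monotone contractions with fixed points $V^*$ and $V^\pi$. A stationary policy $\pi$ is *greedy* for $f$ if $T^\pi f=Tf$.

## 4. Minimax-Based Markov Decision Tasks

Let $c(i,a,j)$ be the worst immediate cost of a transition, and put

$$H_f(i,a)=\max_{j\in N(i,a)}\,[c(i,a,j)+\gamma f(j)].$$

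The operators are again given by (1), and greedy policies are defined as before. These operators too are monotone contractions with fixed points $V^*$ and $V^\pi$ (Heger, 1996).

## 5. The Loss from Partly Wrong Value Functions

Our starting point is Theorem 16 of Heger (1996), which extends work of Singh and Yee (1994) and Williams and Baird (1993).

**THEOREM 3** *In either kind of task, a policy that is greedy for $V$ has loss at most $\frac{2\gamma}{1-\gamma}\|V-V^*\|$, and equality can occur.*

Later work treats more general operators (Littman & Szepesvári, 1996) and obtains smaller factors through periodic policies and lookahead (Scherrer & Lesner, 2012; Efroni, Ghavamzadeh & Mannor, 2020). For expectation-based tasks, errors can also be weighted by how often states are visited (Munos, 2007; Hansson & Wahlberg, 2026). All these bounds grow with the size of the errors in the wrong states. The corridor task shows that this is unavoidable for greedy policies and ordinary lookahead.

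Independent errors have been studied in game trees, where minimax backups can amplify them (Pearl, 1983). The closest positive results known to us concern searching a tree with permanently faulty advice (Boczkowski, Feige, Korman & Rodeh, 2021). There the searcher can backtrack, and the noise thresholds shrink with the degree.

### 5.1. Results for Value Functions

Both kinds of task satisfy the following three assumptions.

**Assumption 1** *If $f\le g$, then $Tf\le Tg$.*

**Assumption 2** *$T(f+\lambda)=Tf+\gamma\lambda$ for every real $\lambda$.*

**Assumption 3** *$Tf(i)$ depends only on the values of $f$ on $N(i)$.*

Expectation-based tasks satisfy a fourth.

**Assumption 4** *There is a stochastic matrix $P^*$, with $P^*(i,j)=0$ for $j\notin N(i)$, such that $Tf-V^*\le\gamma P^*(f-V^*)$ for all $f$.*

Our first result makes no probabilistic assumption. Define the *median distance*

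$$d_k(V)=\max_{\text{paths }(i_0,\dots,i_{2k})}\ \operatorname*{median}_{0\le t\le2k}\,|V(i_t)-V^*(i_t)|,$$

where an empty maximum is zero. Then $d_0(V)=\|V-V^*\|$, and $d_k(V)$ never exceeds the $(k+1)$-st largest error. It can vanish even when many values are arbitrarily wrong.

**THEOREM 4** *Let $k\ge0$. Under Assumptions 1–3, a rule of depth $2k$ computes $W$ with $\|W-V^*\|\le d_k(V)$. Hence, in either kind of task, a rule of depth $2k+1$ gives a policy with*

$$\|V^\pi-V^*\|\le\frac{2\gamma}{1-\gamma}\,d_k(V).$$

*For $k\ge1$, no rule of depth $2k$ guarantees a loss bounded by any finite multiple of $d_k(V)$.*

For $k=0$ the rule returns $W=V$, and we recover the bound of Theorem 3.

The tree example shows that frequent errors require more than path medians. Call a state $i$ *wrong* if $|V(i)-V^*(i)|>\epsilon$. For $\epsilon>0$ and $0<\beta\le1/2$, call a random value function *$(\epsilon,\beta)$-reliable* if its values are independent and each state is wrong with probability at most $1/2-\beta$. The distributions are unknown and may differ from state to state. Every fixed $V$ with $\|V-V^*\|\le\epsilon$ is reliable with $\beta=1/2$.

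The rules below are given $\epsilon$, $\beta$, and a bound $V_{\max}\ge\|V^*\|$. We write $G=2+V_{\max}/\epsilon$. Our main result is the following.

**THEOREM 5** *Fix $\beta\in(0,1/2]$ and $\eta\in(0,1]$. There are rules that turn every $(\epsilon,\beta)$-reliable value function into a stationary policy satisfying*

$$\|V^\pi-V^*\|\le\eta\cdot\frac{2\gamma}{1-\gamma}\,\epsilon$$

*with probability at least $1-1/n$. Their depth is at most*

*(a) $O(\ln^3n\cdot\ln G)$ in expectation-based tasks;*

*(b) $\exp\big((1+o(1))\sqrt{\ln n\,\ln\ln n}\big)\cdot\ln G$ in minimax-based tasks;*

*(c) $O\big(\ln^2(nG)+(\ln n)^{2d}\big)$ in minimax-based tasks, such as grid worlds, in which $|S_t(s)|\le Ct^d$ for all $s$ and $t\ge1$, where $d\ge1$ is an integer.*

*The implied constants depend only on $\beta$ and $\eta$, and in (c) also on $C$ and $d$.*

The numbers of actions and successors do not enter (a) or (b). The discount factor affects the depth only through $\ln G$. By comparison, a rule that ignores $V$ can need depth of order $1/(1-\gamma)$, as in the corridor task.

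For small error rates, Theorem 4 already gives logarithmic depth.

**COROLLARY 1** *Let $V$ be $(\epsilon,1/2-p)$-reliable, let $|N(i)|\le D$ for all $i$, and let $4D^2p<1$. The policy of Theorem 4 has loss at most $2\gamma\epsilon/(1-\gamma)$ with probability at least $1-n(4D^2p)^k$.*

Theorem 5 rests on two results about repairing the values. In both, $V$ is $(\epsilon,\beta)$-reliable and $0<\delta<1$.

**THEOREM 6** *Let Assumptions 1–3 hold. For an integer $J\ge1$, put*

$$\nu=\Big\lceil\frac{\ln n}{\ln(1+\beta)}\Big\rceil,\qquad K=2\nu+1,\qquad \ell=\Big\lceil\frac2{\beta^2}\ln\frac{2n^3J\nu G}{\delta}\Big\rceil .$$

*Let the integer $r$ and the number $b$ satisfy $r\ge\ell b^{1/J}$ and $|S_{Jr}(s)|\le b$ for all $s$. Then a rule of depth $Jr$ computes $W$ such that $\|W-V^*\|\le K^J\epsilon$ with probability at least $1-\delta$.*

**THEOREM 7** *Let Assumptions 1–4 hold. A rule of depth $O\big(\beta^{-3}\ln^2n\,\ln(n/\delta)\,\ln G\big)$ computes $W$ such that $\|W-V^*\|\le2\epsilon$ with probability at least $1-\delta$.*

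The next theorem shows that depth $\Omega(\ln n)$ is necessary at every fixed positive error rate, so the depth in Corollary 1 has the optimal order. At rate $1/2$, depth $\Omega(n)$ is necessary, so the threshold in Theorem 5 is optimal. The tasks are deterministic, and the result therefore covers both criteria.

**THEOREM 8** *Let $0<p\le1/2$, $R\ge1$, $\gamma=R/(R+1)$, and $\epsilon=1/(9R)$. For every rule of depth $R$, there are a deterministic task with $(2R+3)\lceil2(2p)^{-2R}\rceil$ states and $V_{\max}=1$, and independent values each exact with probability at least $1-p$, such that the loss exceeds $2\gamma\epsilon/(1-\gamma)$ with probability above $1/2$.*

Finally, Theorem 7 fails for minimax-based tasks. There, repairing the values to within any constant multiple of $\epsilon$ requires depth $n^{\Omega(1)}$.

**THEOREM 9** *Let $0<p<1/2$, and let $R,m\ge1$ be integers. For every rule of depth $R$ that computes a value function $W$, there are a minimax-based task with at most $(6(R+1)^2/p)^m$ states and $V_{\max}=m\epsilon$, and an $(\epsilon,1/2-p)$-reliable $V$, such that*

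$$\Pr\big(\|W-V^*\|\ge m\epsilon/4\big)\ge1/4 .$$

### 5.2. Results for Q-Functions

Let $M$ be the set of admissible state-action pairs and $V_Q(i)=\min_aQ(i,a)$. The operator $BQ=H_{V_Q}$ has fixed point $Q^*$. We regard $(j,a')$ as a successor of $(i,a)$ whenever $j\in N(i,a)$. This defines $d_k(Q)$ and reliability for Q-functions.

**THEOREM 10** *In either kind of task, a rule of depth $2k$ turns $Q$ into a policy with loss at most $\frac2{1-\gamma}d_k(Q)$. Moreover, Theorem 5(a,b) holds for $(\epsilon,\beta)$-reliable Q-functions, with $n=|M|$ and $V_{\max}\ge\|Q^*\|$.*

For $k=0$, the first statement is Theorem 21 of Heger (1996): a policy greedy for $Q$ loses at most $2\|Q-Q^*\|/(1-\gamma)$. Unlike that greedy rule, the deeper rules need a local model.

## 6. Conclusions

The classical loss bound survives when almost half of the values are independently replaced by arbitrary numbers. The Bellman equation provides enough redundancy to identify the wrong values locally, regardless of branching. Expectation-based and minimax-based tasks share the threshold $1/2$. They differ in the depth needed to recover the values to within $O(\epsilon)$, which is polylogarithmic for the former and polynomial for the latter.

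Our results measure how far the agent must look. They do not bound running time, and in a strongly branching task a neighborhood of small depth may contain most states. We have strengthened the maximum norm bounds of Heger (1996) and have not treated their Bellman error counterparts. It remains open whether polylogarithmic depth suffices for the *loss* bound in every minimax-based task. Theorem 9 does not exclude this.

## Appendix A. Proofs of the Assumptions

Under either criterion, $H_f(i,a)$ is monotone in $f$, increases by $\gamma\lambda$ when $f$ increases by $\lambda$, and depends only on $f$ on $N(i,a)$. Minimizing over actions gives Assumptions 1–3 for $T$. The same observations give them for $B$ on $M$.

In an expectation-based task, let $\pi^*$ be greedy for $V^*$. Then $Tf-V^*\le T^{\pi^*}f-T^{\pi^*}V^*$, which is Assumption 4 with $P^*(i,j)=P_S(i,\pi^*(i),j)$. For $B$, the assumption follows from

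$$BQ(i,a)-Q^*(i,a)\le\gamma\sum_jP_S(i,a,j)\,(Q-Q^*)(j,\pi^*(j)).\qquad\blacksquare$$

## Appendix B. Proofs of the Results from Section 5

A *local solution* on $S_t(s)$ is a function $f$ on that set with $f=Tf$ on $S_{t-1}(s)$. A rule of depth $t$ knows the set of local solutions. The restriction of $V^*$ is one of them.

**LEMMA 1** *Let $I\subseteq I'\subseteq S$, with $N(i)\subseteq I'$ for all $i\in I$. Every function on $I'\setminus I$ has a unique extension to $I'$ satisfying $f=Tf$ on $I$. If two such extensions satisfy $f-g\le\lambda$ on $I'\setminus I$, where $\lambda\ge0$, then $f-g\le\lambda$ on $I'$.*

**Proof:** Assumptions 1–3 make the equation on $I$ a contraction, which gives the first claim. If $m=\max_{I'}(f-g)>\lambda$, the maximum is attained at some $i\in I$. Then $m=Tf(i)-Tg(i)\le\gamma m$, contradicting $m>0$. ■

We claim no novelty for the next lemma. Its bound is that of Scherrer and Lesner (2012) for periodic policies. The pointwise minimum that makes the policy stationary is in the spirit of policy switching (Chang, Givan & Chong, 2004).

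**LEMMA 2** *Suppose a rule of depth $R$ computes $W$. For every $e\ge0$ and integer $h\ge1$, a rule of depth $R+h$ gives a policy whose loss is at most $\frac{2\gamma e}{h(1-\gamma)}$ whenever $\|W-V^*\|\le e$.*

**Proof:** Put $\lambda=2\gamma^he/(1-\gamma^h)$ and $W_j=T^j(W+e+\lambda)$. Then

$$W_h\le V^*+\gamma^h(2e+\lambda)=V^*+\lambda\le W_0 .$$

Let $\pi$ be greedy for $U=\min_{0\le j<h}W_j$. We have $T^\pi U=TU\le\min_{1\le j\le h}W_j\le U$. Iterating $T^\pi$ gives $V^\pi\le TU\le W_h\le V^*+\lambda$. The claim follows from $\gamma^{-h}-1\ge h(\gamma^{-1}-1)$. ■

**Proof of Theorem 4:** Fix $s$. For a local solution $f$ on $S_{2k}(s)$, let $m(f)$ be the largest median of $|V-f|$ along a path of $2k+1$ states starting at $s$, or zero if there is no such path. We claim that any two local solutions satisfy

$$f(s)-g(s)\le\lambda:=m(f)+m(g).\tag{B.1}$$

Suppose not. Let $I$ consist of the states reachable from $s$ along paths in $S_{2k}(s)$ on which $f-g>\lambda$ throughout. On any path of $2k+1$ states from $s$, at least $k+1$ states have $|V-f|\le m(f)$, and at least $k+1$ have $|V-g|\le m(g)$. Some state has both properties, and there $f-g\le\lambda$. Hence $I\subseteq S_{2k-1}(s)$. Successors of $I$ outside $I$ also have $f-g\le\lambda$. Lemma 1 now gives $f(s)-g(s)\le\lambda$, a contradiction.

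Define $W(s)=\inf_g[g(s)+m(g)]$. Taking $g=V^*$ gives $W(s)\le V^*(s)+d_k(V)$. Taking $f=V^*$ in (B.1) gives $W(s)\ge V^*(s)-d_k(V)$. Theorem 3, applied to $W$, gives the loss bound.

For the last claim, take the corridor task with $R=2k$. In both corridors, let the $t$-th state report $0$ for $t\le k$ and $\gamma^{R+1-t}$ for $k<t\le2k$. Let all other values be exact. Whichever corridor is bad, every path contains at most $k$ errors, so $d_k(V)=0$. A rule of depth $2k$ sees the same data at the start in both cases. It has positive loss in one of them. ■

**Proof of Corollary 1:** There are at most $nD^{2k}$ paths of $2k+1$ states. Each contains at least $k+1$ wrong states with probability at most $\binom{2k+1}{k+1}p^{k+1}\le(4p)^k$. If none does, then $d_k(V)\le\epsilon$. ■

**Proof of Theorem 6:** We compare local solutions in pairs, using a vote on a set that is large but has a short description. The general tools are pairwise selection (Devroye & Lugosi, 2001), ball growing (Awerbuch, 1985), and sample compression (Littlestone & Warmuth, 1986).

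*The voting sets.* Fix $s$ and write $S_t=S_t(s)$. Let $\mathcal F$ be the set of local solutions on $S_{Jr}$ with values in $[0,V_{\max}]$. Put $\lambda_j=K^{J-j}\epsilon$ for $0\le j\le J$. Call $f,g\in\mathcal F$ *far apart* if $|f(s)-g(s)|>\lambda_0$. For such a pair, let

$$\phi(t,\theta)=|\{u\in S_t:|f(u)-g(u)|>\theta\}|,\qquad a_j=\phi(jr,\lambda_j).$$

We make three choices, each time taking the least admissible index.

1. Since $a_0=1$ and $a_J\le b$, some $j<J$ has $a_{j+1}\le b^{1/J}a_j$. Put $\lambda=\lambda_{j+1}$, so that $\lambda\ge\epsilon$.
2. For some $t$ with $jr<t\le(j+1)r$, the set $X$ of states in layer $t$ with $|f-g|>\lambda$ has $|X|\le a_{j+1}/r\le a_j/\ell$.
3. For $\lambda\le\theta\le K\lambda$ we have $1\le a_j\le\phi(t,\theta)\le n$. Since $(1+\beta)^\nu\ge n$, some $i\in\{1,\dots,\nu\}$ has $\phi(t,(2i-1)\lambda)\le(1+\beta)\,\phi(t,(2i+1)\lambda)$.

Define

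$$Y(f,g)=\{u\in S_t:|f(u)-g(u)|>(2i+1)\lambda\}.$$

This set is symmetric in $f$ and $g$ and has at least $a_j\ge\max(1,\ell|X|)$ elements.

*The rule.* Call $f\in\mathcal F$ *plausible* if, for every $g\in\mathcal F$ far apart from it, $|V-f|\le\epsilon$ on more than half of $Y(f,g)$. Two plausible functions cannot be far apart, because they would differ by at most $2\epsilon$ at some state of $Y(f,g)$. Let $W(s)$ be the infimum of $f(s)$ over plausible $f$, or zero if there are none. It remains to show that, with probability at least $1-\delta$, the function $V^*$ is plausible for every $s$.

*Compression.* Let $f=V^*$, let $g$ be far apart from it, and put $Y=Y(V^*,g)$. Define a local solution $\tilde g$ on $S_t$ by its values on layer $t$. On $X$ it equals $g$ rounded down to a multiple of $\epsilon$, and on the rest of the layer it equals $V^*$. Lemma 1 gives $|\tilde g-g|\le\lambda$ on $S_t$. Therefore the set

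$$\tilde Y=\{u\in S_t:|\tilde g(u)-V^*(u)|>2i\lambda\}$$

contains $Y$ and, by choice 3, has at most $(1+\beta)|Y|$ elements. If $X$ were empty, we would have $\tilde g=V^*$ and $\tilde Y=\emptyset$. So $m=|X|\ge1$, and in particular $t<n$.

For the given task, $\tilde Y$ is determined by $s,t,j,i$, the set $X$, and the rounded values on $X$. Thus, for each $m$, it belongs to a family of at most $n^2J\nu(nG)^m$ sets, each of size at least $\ell m$. This family does not depend on $V$. By Theorem 1, the probability that some set in one of these families has a fraction at least $(1-\beta)/2$ of wrong states is at most

$$n^2J\nu\sum_{m\ge1}\big(nG\,e^{-\beta^2\ell/2}\big)^m\le\delta .$$

Outside this event, every $Y$ contains fewer than $(1-\beta)(1+\beta)|Y|/2<|Y|/2$ wrong states. Hence $V^*$ is plausible for every $s$. ■

**Proof of Theorem 7:** Put

$$\Lambda=\lceil\log_2n\rceil,\qquad\kappa=\frac\beta{384\Lambda},\qquad\ell=\Big\lceil\frac2{\beta^2}\ln\frac{2n^3}\delta\Big\rceil,\qquad r=3456\,\ell\Lambda .$$

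Let $q$ be the least nonnegative integer with $(1-\kappa)^qV_{\max}\le4\epsilon$. Then $q\le\lceil\kappa^{-1}\ln G\rceil$, so $qr$ has the stated order. If $q\ge n$, depth $qr$ suffices to compute $V^*$ exactly. Assume therefore that $q<n$.

Fix a target state $s_0$ and write $S_t=S_t(s_0)$. The rule works inward in $q$ phases, indexed by $t=(q-1)r,\dots,r,0$. A phase starts with a function $L$ and a number $\Delta>4\epsilon$. The intended invariant is

$$L\le V^*\le L+\Delta\quad\text{on }S_{t+r}.\tag{B.2}$$

Initially $L=0$ and $\Delta=V_{\max}$. The phase reads $V$ only on the ring $\Omega=S_{t+r}\setminus S_t$. Simultaneously for all $s\in S_t$, it either keeps $L(s)$ or raises it by $\kappa\Delta$. It then replaces $\Delta$ by $(1-\kappa)\Delta$. The final output is $W(s_0)=L(s_0)+\Delta/2$, which has error at most $2\epsilon$ if the invariant is maintained.

*One phase.* Write $x_f=(f-L)/\Delta$ and $x^*=x_{V^*}$. Let $\mathcal F$ be the set of local solutions on $S_{t+r}$ with $0\le x_f\le1$. Fix $s\in S_t$ and let $\mathcal F^+=\{g\in\mathcal F:x_g(s)>1-\kappa\}$.

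- A set $Y\subseteq\Omega$ is *exposed* if, for every $g\in\mathcal F^+$, at most $\beta|Y|/2$ of its states have $x_g<3/4$.
- A set $X\subseteq\Omega$ *controls* $Y$ if every $f\in\mathcal F$ with $x_f\le1/12$ on $X$ has $x_f\le1/4$ on $Y$.

Whenever $X$ controls an exposed set of size at least $\ell(|X|+1)$, let $Y(X)$ be the first such set in a fixed order. This set *votes low* if $V<L+\Delta/2$ on more than half of it. The rule raises $L(s)$ exactly when $\mathcal F^+\ne\emptyset$ and no $Y(X)$ votes low.

*Claim.* If (B.2) holds, $x^*(s)<\kappa$, and $\mathcal F^+\ne\emptyset$, then $Y(X)$ is defined for some $X$ on which $x^*\le1/12$.

To prove this, run the chain $P^*$ from $s$. At each step kill it with probability $1-\gamma$, and stop it when it reaches layer $t+r$. Almost surely it is killed or stopped. For $f\in\mathcal F$, put $z_f=x_f-x^*$, with $z_f=0$ after killing. By Assumption 4, $z_f$ is a bounded submartingale along the chain, and $z_f\le1$.

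For $g\in\mathcal F^+$ we have $1-z_g(s)<2\kappa$. Theorem 2 gives

$$\Pr(z_g\ge11/12\text{ at all times})\ge1-24\kappa.\tag{B.3}$$

On this event the chain is not killed, so it visits all $r$ layers of $\Omega$. Moreover, every visited state has $x_g\ge11/12$ and $x^*\le1/12$.

For $u\in\Omega$, let $\mu(u)$ be the probability that $u$ is the first state visited in its layer. By (B.3), the states with $x^*\le1/12$ have total $\mu$-mass at least $3r/4$. States with $\mu\le1/n$ contribute at most $1\le r/4$. Divide the others into $\Lambda$ dyadic classes according to $\mu$. One class $Z$ has $x^*\le1/12$, satisfies $a<\mu\le2a$ for some $a$, and has mass at least $r/(2\Lambda)$. Consequently

$$|Z|\ge\frac r{2\Lambda}\ge4\ell,\qquad\frac1a\le\frac{4\Lambda|Z|}r.\tag{B.4}$$

Include each state of $Z$ in $X$ independently with probability $\rho=1/(12\ell)$. Let $w(u)$ be the probability that the chain started at $u$ never visits $X$. By the strong Markov property, $\sum_{u\in Z}\mu(u)w(u)$ is the expected number of states of $Z$ that are visited first in their layer and from which the trajectory avoids $X$.

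Fix a trajectory, and list in order the states of $Z$ that it visits first in their layer. The $j$-th from the end is counted only if the last $j$ all lie outside $X$. This has probability $(1-\rho)^j$. Averaged over $X$, the sum is therefore at most $1/\rho$. By Markov's inequality, some $X$ satisfies both

$$|X|\le3\rho|Z|=\frac{|Z|}{4\ell}\qquad\text{and}\qquad\sum_{u\in Z}\mu(u)w(u)\le36\ell .$$

Let $Y=\{u\in Z:w(u)\le1/12\}$. We check the three required properties.

- *Size.* By (B.4), $|Z\setminus Y|\le432\ell/a\le|Z|/2$. Hence $|Y|\ge|Z|/2\ge\ell(|X|+1)$.
- *Control.* Let $f\in\mathcal F$ have $x_f\le1/12$ on $X$, and let $u\in Y$. Stopping the submartingale at $X$ gives $z_f(u)\le1/12+w(u)\le1/6$. Hence $x_f(u)\le1/4$.
- *Exposure.* For $g\in\mathcal F^+$, (B.3) bounds the $\mu$-mass of $\{x_g<3/4\}$ by $24\kappa r$. The number of such states in $Y$ is thus at most $24\kappa r/a\le192\kappa\Lambda|Y|=\beta|Y|/2$.

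This proves the claim.

*Failure probability.* Condition on the values read in earlier phases, and suppose that (B.2) holds. All sets $Y(X)$ are then fixed. The values on $\Omega$ remain independent with their original distributions. Since $\Delta>4\epsilon$, a state that is not wrong has $V<L+\Delta/2$ if $x^*\le1/4$, and $V>L+\Delta/2$ if $x^*\ge3/4$.

If $\kappa\le x^*(s)\le1-\kappa$, either decision preserves the invariant at $s$.

If $x^*(s)<\kappa$, the rule must keep $L(s)$. It does so when $\mathcal F^+=\emptyset$. Otherwise take $X$ from the claim. Since $V^*\in\mathcal F$, control gives $x^*\le1/4$ on $Y(X)$. This set fails to vote low with probability at most $e^{-2\beta^2\ell}$.

If $x^*(s)>1-\kappa$, the rule must raise $L(s)$. Now $V^*\in\mathcal F^+$. By exposure, the expected fraction of each $Y(X)$ with $V\ge L+\Delta/2$ is at least $(1-\beta/2)(1/2+\beta)\ge1/2+\beta/2$. Some set therefore votes low with probability at most

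$$\sum_{m\ge0}n^me^{-\beta^2\ell(m+1)/2}\le2e^{-\beta^2\ell/2}\le\delta/n^3 .$$

A union bound over $s_0$, the phases, and $s$ completes the proof. ■

**Proof of Theorem 5:** Take $\delta=1/n$. For (a), combine Theorem 7 with Lemma 2, using $e=2\epsilon$ and $h=\lceil2/\eta\rceil$.

For (b) and (c), combine Theorem 6 with Lemma 2, using $e=K^J\epsilon$ and $h=\lceil K^J/\eta\rceil$. The total depth is $Jr+h$, and $K=O(\ln n)$.

In (b), choose $b=n$, $J=\lceil\sqrt{\ln n/\ln K}\rceil$, and $r=\lceil\ell n^{1/J}\rceil$. Both $n^{1/J}$ and $K^{J-1}$ are at most $\exp\sqrt{\ln n\ln K}$, and $\ell=O(\ln(nG))$.

In (c), choose $J=2d$, $r=\lceil J\ell^2C^{1/d}\rceil$, and $b=C(Jr)^d$. Then $r\ge\ell b^{1/J}$, $Jr=O(\ln^2(nG))$, and $h=O((\ln n)^{2d})$. ■

**Proof of Theorem 8:** Take $m=\lceil2(2p)^{-2R}\rceil$ disjoint corridor tasks, and choose their bad corridors independently and uniformly. Each nonabsorbing corridor state reports its true value with probability $1-2p$. Otherwise it reports one of its two possible values, chosen by a fair coin. All other values are exact.

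In any one copy, all $2R$ visible corridor reports come from coins with probability $(2p)^{2R}$. The rule then errs with probability $1/2$. So it succeeds in all copies with probability at most $(1-(2p)^{2R}/2)^m\le1/e$. By averaging, the same bound holds for some fixed choice of bad corridors. An error loses $\gamma^{R+1}\ge1/4$, whereas $2\gamma\epsilon/(1-\gamma)=2/9$. ■

**Proof of Theorem 9:** We hide nested paths in the noise. The second moment argument follows the method used for hidden paths by Arias-Castro, Candès, Helgason and Zeitouni (2008).

Let $w=\lceil4(R+1)/p\rceil$. A block $\Gamma_j$ has $R+1$ rows of $w$ states, followed by one absorbing state. Each row state has a *forward* action that leads uniformly to the next row, or from the last row to the absorbing state. For $j\ge2$, it also has a *side* action that leads uniformly to the first row of its own copy of $\Gamma_{j-1}$. The task is $\Gamma_m$. By induction, it has at most $((R+1)w+2)^m\le(6(R+1)^2/p)^m$ states.

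Each state $u$ has a level $t(u)\le m(R+1)$, its distance from the first row of $\Gamma_m$. Put $\gamma=2^{-1/(m(R+1))}$, and measure costs and values at $u$ in units of $(\epsilon/2)\gamma^{-t(u)}\le\epsilon$. These units cancel the discounting between levels. Forward actions cost zero, and side actions cost one unit. An absorbing state is given value $v$ by assigning it cost $(1-\gamma)v$.

In an *idle* block, the absorbing state has value zero and all sub-blocks are idle. Thus all values are zero.

In an *active* $\Gamma_j$, the absorbing state has value $j$. For $j=1$, all values are then one. For $j\ge2$, mark one state in each row, uniformly and independently. Make the sub-blocks of marked states active and the others idle. By induction, marked states have value $\min(j,1+(j-1))=j$, and unmarked states have value $\min(j,1)=1$.

Absorbing states report exactly, and row states of copies of $\Gamma_1$ report zero. In a copy of $\Gamma_j$ with $j\ge2$, marked states report $j$. Every other row state independently reports $j$ with probability $p$ and zero otherwise. For every fixed choice of marks, $V$ is $(\epsilon,1/2-p)$-reliable.

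Let $Z_j$ be the likelihood ratio of all row-state reports in an active $\Gamma_j$ against an idle one. Then $Z_1=1$ and

$$Z_j=\prod_{\text{rows}}\frac1w\sum_{u\text{ in the row}}\frac{\mathbf 1\{u\text{ reports }j\}}p\,Z_{j-1}^{(u)}.$$

Under the idle law, the summands are independent and have mean one. By induction,

$$EZ_j^2\le\Big(1+\frac{EZ_{j-1}^2}{pw}\Big)^{R+1}\le e^{1/2}<2 .$$

The two laws therefore have total variation distance at most $\frac12\sqrt{EZ_m^2-1}\le\frac12$.

From the first row of $\Gamma_m$, a rule of depth $R$ sees no absorbing state. The maximum of $V^*$ over that row is zero in the idle case and $m\epsilon/2$ in the active case. An error below $m\epsilon/4$ would distinguish the two. The two failure probabilities thus sum to at least $1/2$, and one of them is at least $1/4$. If it is the active one, fix the marks by averaging. ■

**Proof of Theorem 10:** The value estimates in Theorems 4, 6 and 7 use only the stated assumptions. By Appendix A, they apply to $B$ on $M$ and produce a repaired Q-function $Q'$. A neighborhood of radius $t$ around $(i,a)$ involves only states in $S_t(i)$, so the depths carry over.

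For the first claim, apply Heger's Theorem 21, quoted in Section 5.2, to $Q'$. For the second, use $\|V_{Q'}-V^*\|\le\|Q'-Q^*\|$ and apply Lemma 2 as in the proof of Theorem 5. ■
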